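\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{result}{Result}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\trn}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}

\title{A short proof of nearly optimal sparse Hamiltonian learning\\ in physically motivated distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

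\begin{abstract}
Abbas, Cerrato, Escudero Guti\'errez, Grinko, Mele and Sinha proved that an $s$-sparse Hamiltonian can be learned to error $\eps$, in the time-constrained and temperature-constrained distances, from $\widetilde O(s\log(1/\eps))$ experiments of total evolution time $\widetilde O(s^2/\eps)$. They also proved lower bounds on both resources. We give a short, self-contained proof of this theorem, including the lower bounds, the absence of ancillas and the robustness to preparation and measurement errors.

We keep their idea of isolating a Pauli term at random, but use no subroutine that learns an individual coefficient. A single batch of random experiments estimates $\sin(2h_Pt)$ for all candidate terms $P$ at geometrically spaced times $t$, and we output the smallest coefficients that fit. The lower bounds follow from one counting argument and one adversary argument. One integral identity compares the time-constrained distance with the operator norm in both directions.

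The shorter proof also gives more. The algorithm is non-adaptive, and the evolution-time lower bound on $n$ qubits improves from $\Omega(\sqrt s/\eps)$ to $\Omega(\min\{s,2^n\}/\eps)$.
\end{abstract}

\section{Introduction}

A learned Hamiltonian is useful when it predicts the dynamics and the thermal states of the true one. Abbas et al.~\cite{ACE} introduced two distances that express these requirements, and showed that sparse Hamiltonians can be learned in both with a number of experiments nearly linear in the sparsity. Their proof has many layers. Each coefficient is found by three nested procedures, the ancillas are removed by a separate argument, and the comparison with the operator norm goes through a chain of lemmas on eigenphases. We ask:

\begin{quote}
\centering\emph{How little is needed, beyond isolating a term, to prove this theorem?}
\end{quote}

It turns out that little else is needed. Apart from basic properties of norms, the only results that we quote without proof are the inequalities of Bernstein and Pinsker.

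\subsection{Problem statement}

Write a traceless $n$-qubit Hamiltonian as $H=\sum_P h_PP$, where $P$ ranges over the non-identity strings in $\{I,X,Y,Z\}^{\otimes n}$. It is \emph{$s$-sparse} if at most $s$ coefficients are non-zero. Throughout, $1\le s<4^n$.

The learner runs \emph{experiments}. In each one it prepares a state, alternates queries to $e^{-itH}$ (for times $t\ge0$ of its choice) with known unitaries, and measures. The \emph{total evolution time} adds up the durations of all queries in all experiments. An algorithm \emph{$\eps$-learns} a class of Hamiltonians in a distance $d$ if, for each $H$ in the class, its output $H'$ satisfies $d(H,H')\le\eps$ with probability at least $0.9$.

\subsection{Main result}

Let $\mathcal U_{H,t}=e^{-itH}(\cdot)e^{itH}$ and $\rho_H(\beta)=e^{-\beta H}/\Tr e^{-\beta H}$. The time-constrained and temperature-constrained distances are
\[
d_T(H_1,H_2)=\max_{0\le t\le T}\tfrac12\dn{\mathcal U_{H_1,t}-\mathcal U_{H_2,t}},\qquad
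d_B(H_1,H_2)=\max_{0\le\beta\le B}\tfrac12\trn{\rho_{H_1}(\beta)-\rho_{H_2}(\beta)}.
\]

\begin{result}[Main theorem of \cite{ACE}]\label{res:main}
Fix constants $T,B>0$, and consider the traceless $s$-sparse $n$-qubit Hamiltonians with $\opn H\le1$.
\begin{enumerate}
\item[(i)] They can be $\eps$-learned in both $d_T$ and $d_B$ with $\widetilde O(s\log(1/\eps))$ experiments and total evolution time $\widetilde O(s^2/\eps)$. The algorithm needs no ancillas and tolerates a constant amount of state-preparation and measurement (SPAM) error.
\item[(ii)] To $\eps$-learn them in $d_T$ with $O(n)$ ancillas takes $\Omega((s/n)\log(1/\eps))$ experiments. If $\eps\le1/(2s)$, it also takes $\Omega(s)$ experiments.
\item[(iii)] To $\eps$-learn them in $d_T$ takes total evolution time $\Omega(\sqrt s/\eps)$, and $\Omega(s/\eps)$ if $s\le n$.
\end{enumerate}
In (ii) and (iii), $\eps$ is below a constant that depends only on $T$.
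\end{result}

This is Result~1 of \cite{ACE} as formalised in their Corollaries 3.10, 4.3 and 4.8. The condition $\eps\le1/(2s)$ is part of their Corollary~4.3, although their informal statement omits it. The restriction to small $\eps$ is implicit there, and some such restriction is necessary because the output $0$ has error at most $\min\{1,T\}$. The three parts are proved in Corollary~\ref{cor:upper}, Theorem~\ref{thm:experiments} and Theorem~\ref{thm:time}.

\subsection{Techniques}

\paragraph{Relating the distances to the operator norm.}
We compare the generators $-i[H,\cdot]$ of the channels, so there is no global phase to optimise. Duhamel's formula writes the difference of two evolutions as an integral. For short times the integrand stays close to the difference of the generators, which gives the upper and lower bounds together.

\paragraph{Upper bounds for learning.}
Averaging $H$ over a random group of Pauli strings deletes most of its terms. A given string $P$ survives with probability $\Theta(1/s)$, and when it does, the averaged Hamiltonian is almost always $h_PP$. This is the isolation technique of \cite{ACE}.

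Two features of isolation shorten the proof. It works equally well when $h_P=0$. Also, whether $P$ survived depends only on the random group, so it can be checked after the experiment is over. There is therefore no need to aim an experiment at a particular $P$. We use a measurement that is also independent of $P$, and estimate $\sin(2h_Pt)$ from those trials in which $P$ happened to survive.

All candidates share the same data, so a long list of candidates costs only a logarithm. We can thus search for the support at the same times $t=2^j\pi/6$ that we use for estimation. Finally, we take the value of least modulus that agrees with all the estimated sines. This one rule fixes the magnitude, fixes the sign and discards false candidates.

\paragraph{Lower bounds for learning.}
For the number of experiments we use the two packings of \cite{ACE} and count the leaves of a decision tree. For the evolution time we hide about $\min\{s,2^n\}$ bits in the eigenvalues of a diagonal Hamiltonian. A state can probe a bit only in proportion to its weight on the corresponding eigenspace, and these weights sum to one.

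\subsection{Relation to previous work}

We know of no proof of Result~\ref{res:main} other than that of \cite{ACE}. We take from that paper the isolation technique, which goes back to Valiant and Vazirani~\cite{VV}, the identification of an isolated term from two product bases, the two packings, and the argument for Gibbs states. All of these are proved again below.

Averaging a Hamiltonian by Pauli pulses was used for learning by Huang, Tong, Fang and Su~\cite{HTFS}. Hu et al.~\cite{Hu} and Sinha and Tong~\cite{SiT} learn general sparse Hamiltonians with a number of experiments quadratic in $s$. For each candidate they average over its centraliser and run a separate frequency estimation. That subroutine could replace the second stage of \cite{ACE}, but our proof needs neither version.

The closest precedent for the shape of our algorithm is the control-free learner of Zhou and Gong~\cite{ZG}, whose evolution time scales as $1/\eps^2$. It collects candidates from two bases and estimates all of them from one reweighted data set, as is done with classical shadows~\cite{HKP}. We apply this principle to the random group used for isolation. Geometrically spaced times come from phase estimation~\cite{Kit,KLY}.

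Our counting lemma is a form of Nayak's bound~\cite{Nay}. Our evolution-time bound applies the adversary method~\cite{FG,Amb} to continuous-time oracle interrogation, a problem studied by Mochon~\cite{Moc}. The method has recently been used for Hamiltonian testing~\cite{ELZ}. By a different argument, Shin and Tong~\cite{ShT} prove an $\Omega_k(s^{1-1/(2k)}/\eps)$ bound for learning sparse $k$-local Hamiltonians to small $\ell_2$ error in the coefficients.

\paragraph{Direct comparison.}
Table~\ref{tab} shows what is removed. We do not reprove the results of \cite{ACE} that lie outside its main theorem, such as the $\ell_1$ lower bound and the precise query counts.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.16\linewidth}|p{0.44\linewidth}|p{0.29\linewidth}|}
\hline
Step & Proof in \cite{ACE} & This proof\\\hline
Isolation & Two distributions, each analysed through a Clifford reduction and Chebyshev's inequality & One distribution and a union bound\\\hline
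Support & Bell sampling at random times, later simulated without ancillas & Two product measurements at fixed times\\\hline
Coefficients & For each candidate: new isolation, Taylor estimate of the magnitude, sign test, repeated cancellation, rounding & One empirical mean and one fitting rule\\\hline
Evolution-time lower bound & Rounding, reduction to one coefficient by simulation, norm conversion, separate case $s\le n$ & One derivative\\\hline
Lower bound on $d_T$ & Five auxiliary lemmas and two quoted estimates & Duhamel's formula\\\hline
\end{tabular}
\caption{The two proofs of Result~\ref{res:main}.}\label{tab}
\end{table}

\subsection{Future work}

The optimal evolution time, asked for in \cite{ACE}, is not determined here. For $s\le2^n$ it lies between $\Omega(s/\eps)$ and $\widetilde O(s^2/\eps)$.

\section{Preliminaries}

\subsection{Notation}

Logarithms are to base $2$, except for $\ln$. The notation $\widetilde O$ hides powers of $\log s$ and $\log\log(1/\eps)$, and no dependence on $n$.

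The Pauli string with \emph{label} $(a,b)\in\mathbb F_2^{2n}$ is $i^{a\cdot b}X^aZ^b$, with the exponent of $i$ computed over the integers. The strings labelled $(a,b)$ and $(a',b')$ commute if $a\cdot b'+b\cdot a'=0$ in $\mathbb F_2$, and anticommute otherwise. Since $h_P=2^{-n}\Tr[HP]$, we have $|h_P|\le\opn H\le\sum_{P'}|h_{P'}|$.

The diamond norm $\dn\Phi$ is the supremum of $\trn{(\Phi\otimes\mathrm{id})(A)}$ over $\trn A\le1$. It is submultiplicative and equals $1$ on channels \cite[Section~3.3]{Wat}.

\subsection{Access model}

An algorithm may be adaptive and randomised. Formally, it is a probability distribution over finite decision trees. Each internal node is an experiment on a freshly prepared state, with one child for each outcome of its final POVM. Each leaf is an output. Costs are measured in the worst case.

As in \cite{ACE}, the SPAM error of an experiment is the total diamond-norm error of its preparation and measurement. The faulty operations may depend on the experiment's own settings, and different experiments are independent given their settings.

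\subsection{Useful facts and lemmas}

\begin{fact}[Bernstein's inequality {\cite[Section~2.7]{BLM}}]\label{fact:bernstein}
Let $S_1,\dots,S_M$ be independent real random variables with $|S_j|\le b$ and $\E S_j^2\le v$, and let $\bar S$ be their average. For $u>0$,
\[
\Pr\big[|\bar S-\E\bar S|>u\big]\le2\exp\Big(-\frac{Mu^2}{2v+4bu/3}\Big).
\]
\end{fact}

\begin{fact}[Pinsker's inequality {\cite[Section~5.2]{Wat}}]\label{fact:pinsker}
Full-rank states $\rho,\sigma$ satisfy $\Tr[\rho(\ln\rho-\ln\sigma)]\ge\frac12\trn{\rho-\sigma}^2$.
\end{fact}

\begin{lemma}[Lie product formula]\label{lem:lie}
Let $A_1,\dots,A_R$ be Hermitian and let $\alpha=\sum_j\opn{A_j}$. For every integer $k\ge1$,
$\opn{(\prod_je^{-iA_j/k})^k-e^{-i\sum_jA_j}}\le\alpha^2/k$.
\end{lemma}

\begin{proof}
The functions $\prod_je^{-iuA_j}$ and $e^{-iu\sum_jA_j}$ agree to first order at $u=0$, and their second derivatives have norm at most $\alpha^2$. At $u=1/k$ they therefore differ by at most $\alpha^2/k^2$. Taking $k$-th powers of unitaries multiplies the error by at most $k$.
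\end{proof}

For an accuracy $\eta\in(0,1/2]$, define
\[
L=\lceil\log(1/\eta)\rceil+2,\qquad\mathcal T=\{2^j\pi/6:\ 0\le j<L\}.
\]
These $L$ times sum to less than $5/\eta$.

\begin{lemma}\label{lem:sine}
If $x,y\in[-1,1]$ and $|x-y|\ge\eta$, then $|\sin(2xt)-\sin(2yt)|\ge1/2$ for some $t\in\mathcal T$.
\end{lemma}

\begin{proof}
The difference of the sines is $2\sin((x-y)t)\cos((x+y)t)$. Let $j\ge0$ be least with $2^j|x-y|\ge1$, and put $t_0=2^j\pi/6$. Then $t_0,2t_0\in\mathcal T$ and $|x-y|t_0\in[\pi/6,\pi/3]$, so the sine factor has modulus at least $1/2$ at both $t_0$ and $2t_0$. The cosine factor has modulus at least $1/2$ at one of them, because $\cos2\varphi=2\cos^2\varphi-1$.
\end{proof}

\section{Upper bound for learning}

In this section $H$ is traceless and $s$-sparse, and we assume only that $|h_P|\le1$ for all $P$. Every experiment may have SPAM error up to $1/100$.

\subsection{Isolating a term}

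Let $R=2^r$ satisfy $100s\le R<200s$. Draw independent uniform strings $Q_1,\dots,Q_r\in\{I,X,Y,Z\}^{\otimes n}$, and write $Q$ for the tuple. A string \emph{survives} if it commutes with every $Q_j$. Let $H_Q$ be the sum of the surviving terms of $H$.

\begin{lemma}\label{lem:isolation}
Every non-identity string $P$, whether or not $h_P=0$, satisfies
\[
\Pr[P\text{ survives}]=1/R,\qquad\Pr[H_Q\ne h_PP\mid P\text{ survives}]\le1/100.
\]
\end{lemma}

\begin{proof}
Commutation with $P$ is the vanishing of a non-zero linear form in the label of $Q_j$. Different strings give different forms, and two different non-zero forms over $\mathbb F_2$ are linearly independent. So the non-identity strings survive pairwise independently, each with probability $2^{-r}$. A union bound over the other terms of $H$ bounds the conditional probability by $s/R$.
\end{proof}

To evolve under $H_Q$, put $Q_J=\prod_{j\in J}Q_j$ for $J\subseteq\{1,\dots,r\}$. A surviving string commutes with every $Q_J$, and any other string anticommutes with $Q_J$ for exactly half of the sets $J$. Hence
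\[
H_Q=\frac1R\sum_JQ_JHQ_J^\dagger .
\]
Since $\opn H\le s$, Lemma~\ref{lem:lie} with $k=\lceil200s^2t^2\rceil$ shows that the circuit $(\prod_JQ_Je^{-itH/(kR)}Q_J^\dagger)^k$ is within $1/200$ of $U=e^{-itH_Q}$. Its total evolution time is exactly $t$. We always implement $U$ in this way. Including the SPAM error, for every $Q$ and every experiment that uses $U$ once,
\begin{equation}\label{eq:noise}
\text{the outcome distribution is within $1/100$ of the ideal one in total variation.}
\end{equation}

A \emph{trial at time $t$} draws a fresh $Q$ and runs two experiments with it. They produce and measure the states $U\ket{0^n}$ and $VUV\ket{0^n}$, where $V$ is the Hadamard gate on every qubit. Let $P$ have label $(a,b)$. Then $P\ket{0^n}\propto\ket a$ and $VPV\ket{0^n}\propto\ket b$. So if $H_Q=h_PP$, each of the two states has the form
\begin{equation}\label{eq:state}
\cos(h_Pt)\ket{0^n}-i\omega\sin(h_Pt)\ket c .
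\end{equation}
Here $c=a$ for the first state and $c=b$ for the second. In each case $\omega$ is a phase that can be computed from $P$. We use two kinds of trial, which differ only in the measurement.

\subsection{Learning the effective support}

A \emph{support trial} measures both states in the computational basis and reports the Pauli string whose label is the pair of outcomes.

\begin{lemma}\label{lem:support}
If $|h_P|\ge\eta$, there is $t\in\mathcal T$ at which a support trial reports $P$ with probability at least $1/(900R)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:sine} with $y=0$ gives $t\in\mathcal T$ with $|\sin(2h_Pt)|\ge1/2$, and so $\sin^2(h_Pt)\ge1/16$. By Lemma~\ref{lem:isolation}, $H_Q=h_PP$ with probability at least $0.99/R$. Fix such a $Q$. The state \eqref{eq:state} yields $c$ with probability at least $1/16$, and with certainty if $c=0^n$. By \eqref{eq:noise}, each of the two independent outcomes is correct with probability at least $1/20$. Finally, $0.99/20^2>1/900$.
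\end{proof}

\subsection{Learning all parameters from the same data}

A \emph{phase trial} measures each qubit of both states in the $X$ basis or the $Y$ basis, chosen by independent fair coins. We record the outcome for one state as $w\in\{\pm1,\pm i\}^n$, meaning that qubit $j$ was found in $(\ket0+w_j\ket1)/\sqrt2$.

Given any non-identity string $P$, select the first of the two experiments in which the string $c$ associated with $P$ is non-zero. From its outcome $w$, compute
\[
f_P(w)=2\operatorname{Im}\big(\omega\,\bar w^c\big),\quad\text{where }\bar w^c=\prod_{j:\,c_j=1}\bar w_j,
\qquad\text{and}\qquad
S_P=R\cdot\mathbf 1[P\text{ survives}]\cdot f_P(w).
\]
The string $P$ enters only in this classical computation.

\begin{lemma}\label{lem:phase}
For every non-identity $P$, a phase trial at time $t$ satisfies
\[
|S_P|\le2R,\qquad\E S_P^2\le4R,\qquad|\E S_P-\sin(2h_Pt)|\le1/10.
\]
\end{lemma}

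\begin{proof}
Since $|f_P|\le2$ and $P$ survives with probability $1/R$, the first two bounds hold, and $\E S_P=\E[f_P\mid P\text{ survives}]$. On the state \eqref{eq:state}, the outcome $w$ has probability
\[
4^{-n}\big|\cos(h_Pt)-i\omega\bar w^c\sin(h_Pt)\big|^2=4^{-n}\big(1+\tfrac12f_P(w)\sin(2h_Pt)\big).
\]
For uniform $w$, the number $\bar w^c$ is a uniform fourth root of unity, because $c\neq0^n$. So the uniform averages of $f_P$ and $f_P^2$ are $0$ and $2$. The mean of $f_P$ on the state \eqref{eq:state} is therefore $\sin(2h_Pt)$.

By Lemma~\ref{lem:isolation} and \eqref{eq:noise}, the actual law of $w$, given that $P$ survives, is within $2/100$ of this law in total variation. As $f_P$ takes values in $[-2,2]$, the mean changes by at most $8/100$.
\end{proof}

\subsection{Putting everything together}

\begin{theorem}\label{thm:upper}
Let $\eta,\delta\in(0,1/2]$. There is a non-adaptive algorithm without ancillas that, with probability at least $1-\delta$, outputs $H'$ with
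\[
|h'_P-h_P|<\eta\quad\text{and}\quad|h'_P|\le|h_P|\qquad\text{for every }P.
\]
It makes $O(sL\log(sL/\delta))$ experiments, has total evolution time $O((s/\eta)\log(sL/\delta))$, and tolerates SPAM error $1/100$.
\end{theorem}

\begin{proof}
\textbf{The algorithm.} Let $\lambda=\lceil2\ln(10^6sL^2/\delta)\rceil$ and $M=900R\lambda$.
\begin{enumerate}
\item At each time $t\in\mathcal T$, run $M$ support trials and $M$ phase trials.
\item Let $\mathcal P$ be the set of non-identity strings reported by the support trials. For $P\in\mathcal P$, let $m_P(t)$ be the average of $S_P$ over the phase trials at time $t$.
\item For $P\in\mathcal P$, let $h'_P$ be an element of least modulus of the compact set
\[
C_P=\{x\in[-1,1]:\ |\sin(2xt)-m_P(t)|\le1/5\text{ for all }t\in\mathcal T\}.
\]
Put $h'_P=0$ if $C_P$ is empty or $P\notin\mathcal P$.
\end{enumerate}

\textbf{Correctness.} By Lemma~\ref{lem:support}, a string with $|h_P|\ge\eta$ is missing from $\mathcal P$ with probability at most $e^{-\lambda}$. Now condition on $\mathcal P$, which has at most $LM$ elements and is independent of the phase trials. For each $P\in\mathcal P$ and $t\in\mathcal T$, Lemma~\ref{lem:phase} and Fact~\ref{fact:bernstein} with $u=1/10$ give
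\[
\Pr\big[|m_P(t)-\sin(2h_Pt)|>1/5\big]\le2e^{-M/(900R)}=2e^{-\lambda}.
\]
The probability that any of these failures occurs is at most
\[
(s+2L^2M)e^{-\lambda}\le10^6sL^2\lambda e^{-\lambda}\le10^6sL^2e^{-\lambda/2}\le\delta.
\]

Suppose that none occurs. If $P\notin\mathcal P$, then $|h_P|<\eta$ and $h'_P=0$. If $P\in\mathcal P$, then $h_P\in C_P$, so $|h'_P|\le|h_P|$. Moreover, $|\sin(2h'_Pt)-\sin(2h_Pt)|\le2/5$ for all $t\in\mathcal T$, so $|h'_P-h_P|<\eta$ by Lemma~\ref{lem:sine}.

\textbf{Complexity analysis.} There are $4M$ experiments at each time in $\mathcal T$. This makes $4LM$ experiments, with total evolution time at most $20M/\eta$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $\eps,\delta\in(0,1/2]$ and $\Lambda=\log(s\log(1/\eps)/\delta)$. With $O(s\Lambda\log(s/\eps))$ experiments and total evolution time $O(s^2\Lambda/\eps)$, the algorithm outputs, with probability at least $1-\delta$, an $s$-sparse $H'$ such that
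\[
d_T(H,H')\le T\eps\quad\text{and}\quad d_B(H,H')\le B\eps/2\qquad\text{for all }T,B>0.
\]
\end{corollary}

\begin{proof}
Take $\eta=\eps/s$. The support of $H'$ lies in that of $H$, so $\opn{H-H'}\le s\eta=\eps$. Apply Lemmas~\ref{lem:dT} and~\ref{lem:dB}.
\end{proof}

Rescaling $\eps$ by a constant proves Result~\ref{res:main}(i).

\begin{remark}
The algorithm uses only single-qubit operations and makes $O(s^3/\eta^2)$ queries per experiment. For polynomial-time post-processing, search only the multiples of $\eta/100$ in step~3, with tolerance $1/4$ in place of $1/5$. Rounding $h_P$ towards zero on this grid changes each sine by less than $1/20$, and $1/4+1/5<1/2$, so the same proof applies.
\end{remark}

\section{Lower bounds for learning}

Let $\mathcal C$ be the class of traceless $s$-sparse Hamiltonians with $\opn H\le1$. Fix $T>0$ and put
\[
\kappa=\tfrac14\min\{T,\tfrac14\},\qquad\gamma=3\eps/\kappa.
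\]
We assume that $\eps\le\kappa/6$, so that $\gamma\le1/2$. Implied constants may depend on $T$.

Call two members of $\mathcal C$ \emph{far} if their difference has operator norm at least $\gamma$. By Lemma~\ref{lem:dT}, far Hamiltonians are at distance at least $3\eps$ in $d_T$. By the triangle inequality, \emph{no output is correct for two far Hamiltonians}. This is all that we use about the distance, so both theorems below also hold for the operator norm.

\subsection{Number of experiments}

\begin{lemma}\label{lem:count}
If an algorithm $\eps$-learns a set of $K$ pairwise far Hamiltonians with $N$ experiments on $q$ qubits each, then $0.9K\le2^{qN}$.
\end{lemma}

\begin{proof}
Fix a decision tree. Give an edge with POVM element $E$ the weight $\Tr E$, and give a leaf the product of the weights on its path. The weights leaving a node sum to $2^q$, so the leaves have total weight at most $2^{qN}$. Since $\Tr[E\rho]\le\Tr E$, the weight of a leaf bounds the probability of reaching it under any Hamiltonian. Each leaf is correct for at most one of the $K$ Hamiltonians, so their success probabilities sum to at most $2^{qN}$. Now average over the tree.
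\end{proof}

\begin{theorem}\label{thm:experiments}
An algorithm with $O(n)$ ancillas that $\eps$-learns $\mathcal C$ in $d_T$ makes
$\Omega\big((s/n)\log(1/\eps)+\min\{s,1/\eps\}\big)$ experiments.
\end{theorem}

\begin{proof}
Fix $s$ non-identity strings, and take a maximal pairwise far subset of the operator-norm unit ball of their real span. The balls of radius $\gamma$ around its elements cover the unit ball. Comparing volumes, it has at least $\gamma^{-s}$ elements. Lemma~\ref{lem:count} with $q=O(n)$ gives the first term.

For the second term, let $k=\min\{s,\lfloor1/\gamma\rfloor\}$. If $k>2^n$, then $\log(1/\eps)>n$ and the first term is already $\Omega(s)$. Otherwise, consider the Hamiltonians $\gamma\sum_{P\in A}P$, where $A$ ranges over the sets of $k$ non-identity strings. They lie in $\mathcal C$, and any two are far because they differ by $\gamma$ in some coefficient. Their number is
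\[
\binom{4^n-1}{k}\ge\Big(\frac{4^n-1}{2^n}\Big)^k\ge(3/2)^{nk},
\]
so Lemma~\ref{lem:count} gives $\Omega(k)$ experiments.
\end{proof}

This proves Result~\ref{res:main}(ii).

\subsection{Total evolution time}

\begin{theorem}\label{thm:time}
An algorithm that $\eps$-learns $\mathcal C$ in $d_T$, with any number of ancillas, has total evolution time $\tau\ge\kappa\min\{s,2^n\}/(36\eps)$.
\end{theorem}

\begin{proof}
Let $D\ge2$ be the largest power of two not exceeding $\min\{s+1,2^n\}$. Let $\Pi_1,\dots,\Pi_D$ project onto the computational basis states of the first $\log D$ qubits, and define
\[
H_z=2\gamma\sum_{x=1}^Dz_x\,(\Pi_x-\Id/D),\qquad z\in\{0,1\}^D.
\]
Each $H_z$ is a combination of the $D-1$ non-identity $Z$-strings on those qubits and has norm at most $2\gamma\le1$, so $H_z\in\mathcal C$. If $z'$ is $z$ with bit $x$ flipped, then $\opn{H_z-H_{z'}}=2\gamma(1-1/D)\ge\gamma$, so the two are far. Below, $z$ and $x$ are independent and uniform, and hence so are $z'$ and $x$.

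Fix a decision tree whose error probabilities $e_z$ on $H_z$ satisfy $\E e_z\le0.1$. Run it coherently: purify the preparations, write the outcomes into a record register, and control later operations on that record. Use the elapsed evolution time $u\in[0,\tau]$ as a common clock for all branches. A branch that finishes early goes on evolving the queried qubits, which leaves its record unchanged.

The resulting pure state $\psi_z(u)$ starts independent of $z$. At finitely many instants it undergoes a unitary independent of $z$. Between them it evolves under $2\gamma\sum_yz_y\Pi_y$, after a global phase is dropped. Let
\[
W(u)=\E_{z,x}\langle\psi_z(u)|\psi_{z'}(u)\rangle .
\]
Then $W(0)=1$, the unitaries preserve $W$, and between them
\[
|W'(u)|\le2\gamma\,\E\,|\bra{\psi_z}\Pi_x\ket{\psi_{z'}}|
\le\gamma\,\E\big[\|\Pi_x\psi_z\|^2+\|\Pi_x\psi_{z'}\|^2\big]=\frac{2\gamma}D .
\]

At time $\tau$, let $G_z$ project onto the records whose output is correct for $H_z$. None of them is correct for $H_{z'}$, so
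\[
|\langle\psi_z|\psi_{z'}\rangle|\le\|(\Id-G_z)\psi_z\|+\|G_z\psi_{z'}\|\le\sqrt{e_z}+\sqrt{e_{z'}}.
\]
By concavity, $|W(\tau)|\le2\sqrt{0.1}<2/3$. Hence $2\gamma\tau/D\ge1/3$. The claim follows from $\gamma=3\eps/\kappa$ and $D\ge\min\{s,2^n\}/2$.
\end{proof}

Since $s<4^n$, we have $\min\{s,2^n\}\ge\sqrt s$, and the minimum equals $s$ when $s\le n$. This proves Result~\ref{res:main}(iii).

\section{Physically motivated distances between Hamiltonians}

It remains to prove the two comparisons used above. In both, $\Delta=H_1-H_2$.

\subsection{Time-constrained distance}

\begin{lemma}\label{lem:dT}
All Hamiltonians $H_1,H_2$ satisfy $d_T(H_1,H_2)\le T\opn\Delta$. If both are traceless and have operator norm at most $1$, then also
\[
d_T(H_1,H_2)\ge\tfrac14\min\{T,\tfrac14\}\opn\Delta .
\]
\end{lemma}

\begin{proof}
Let $\mathcal L_j=-i[H_j,\cdot]$ and $\mathcal D=\mathcal L_1-\mathcal L_2$. Then $\mathcal U_{H_j,t}=e^{t\mathcal L_j}$ and $\dn{\mathcal D}\le2\opn\Delta$. Differentiating $e^{u\mathcal L_1}e^{(t-u)\mathcal L_2}$ in $u$ gives Duhamel's formula,
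\[
e^{t\mathcal L_1}-e^{t\mathcal L_2}=\int_0^te^{u\mathcal L_1}\,\mathcal D\,e^{(t-u)\mathcal L_2}\,du .
\]
The integrand has diamond norm at most $\dn{\mathcal D}$, which proves the upper bound.

For the lower bound, the same estimate for the pair $H_j,0$ gives $\dn{e^{u\mathcal L_j}-\mathrm{id}}\le2u$. The integrand therefore differs from $\mathcal D$ by at most $(2u+2(t-u))\dn{\mathcal D}$. At $t=\min\{T,1/4\}$ we obtain
\[
\dn{e^{t\mathcal L_1}-e^{t\mathcal L_2}}\ge t(1-2t)\dn{\mathcal D}\ge\tfrac t2\dn{\mathcal D}.
\]
Finally, let $v_+$ and $v_-$ be unit eigenvectors of $\Delta$ for its largest and smallest eigenvalues. As $\Delta$ is traceless, these eigenvalues satisfy $\mu_+\ge0\ge\mu_-$. Applying $\mathcal D$ to $\ket{v_+}\bra{v_-}$ shows that $\dn{\mathcal D}\ge\mu_+-\mu_-\ge\opn\Delta$.
\end{proof}

\subsection{Temperature-constrained distance}

The following argument is that of \cite{ACE}.

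\begin{lemma}\label{lem:dB}
All Hamiltonians $H_1,H_2$ satisfy $d_B(H_1,H_2)\le\frac B2\opn\Delta$.
\end{lemma}

\begin{proof}
Let $\rho_j=\rho_{H_j}(\beta)$. Then $\ln\rho_1-\ln\rho_2$ is $-\beta\Delta$ plus a multiple of the identity. Adding Fact~\ref{fact:pinsker} for the two orders of the states gives
\[
\trn{\rho_1-\rho_2}^2\le\Tr[(\rho_1-\rho_2)(\ln\rho_1-\ln\rho_2)]=-\beta\Tr[(\rho_1-\rho_2)\Delta]\le\beta\,\trn{\rho_1-\rho_2}\opn\Delta .
\]
Hence $\trn{\rho_1-\rho_2}\le B\opn\Delta$ for every $\beta\in[0,B]$.
\end{proof}

\end{document}
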